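# On the number of conjugate gradient iterations for Galerkin discretizations of unbounded operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conjugate gradient method for an unbounded, uniformly positive self-adjoint operator is compared with the same method, in the same inner product, for its Galerkin discretizations. The solution is assumed to lie in the domain of every power of the operator. For subspaces with approximation order $p$ and an inverse inequality, any tolerance above the $m$th error of the operator iteration is reached in $O(h^{-\gamma_m})$ discrete steps, where $\gamma_m=\max\{0,(2m-p-2)/(2m+p-2)\}$. For the Dirichlet Laplacian on a cube and each $p$, one family of quasi-uniform finite element meshes is constructed on which all these exponents are attained. Hence mesh independence can be guaranteed for the first $\lfloor p/2\rfloor+1$ steps of the operator iteration, and for no further step.

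## 1 Introduction

One reason for studying the conjugate gradient method (CGM) in Hilbert space is to predict its behaviour on fine meshes. With this purpose Axelsson and Karátson [3] carried the sublinear and superlinear estimates of [2] over to operators. For bounded, suitably preconditioned operators this approach gives mesh independent bounds, see also [11].

Section 3.2 of [3] also treats unbounded operators. It obtains sublinear estimates when the eigenvector coordinates of the initial error decay fast enough. What such data imply for the discretized problem is not determined there. The matrix estimates give $O(h^{-1})$ iterations for a fixed tolerance, whereas the operator estimates suggest a bounded number.

We show that the worst case lies between these, and we find its exact order. Let the solution belong to the domain of every power of the operator, and let the tolerance lie strictly between the errors of steps $m-1$ and $m$ of the operator iteration. For Galerkin subspaces of order $p$ with an inverse inequality, $O(h^{-\gamma_m})$ iterations suffice (Theorem 2), where
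$$
\gamma_m=\max\Big\{0,\ \frac{2m-p-2}{2m+p-2}\Big\}. \tag{1}
$$
Our main result is a matching lower bound (Theorem 4). It holds for the Dirichlet Laplacian on a cube of any dimension and elements of any degree $p$, on meshes that depend neither on $m$ nor on the solution. For linear elements the exponents are $0,\frac13,\frac35,\frac57,\dots$ We also determine the exponents for a mesh of an interval whose width changes only once, provided that a certain derivative of the data does not vanish there (Theorem 5). In particular, the unbounded case of [3] has no general mesh independent counterpart, even when the solution is a sum of two eigenfunctions.

The closest earlier lower bounds that we know are those of Naiman, Babuška and Elman [12]. They computed iteration numbers for particular solutions on a uniform one-dimensional grid, and found both bounded numbers and numbers of order $h^{-1}$. Beckermann and Kuijlaars [5] studied special right-hand sides when the number of steps is proportional to the matrix size. The unbounded operator iteration itself is studied in [7, 10], and [13] examines experimentally the delay caused by the locality of the matrix. We have not found in the literature either the upper or the lower bound with the exponents (1).

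## 2 The known estimates

This section fixes the notation and collects the earlier estimates. Arithmetic is exact and the initial guess is $0$. The letters $c,C$ denote positive constants independent of $h$ and $k$, and $a\asymp b$ means $cb\le a\le Cb$.

**(a) The operator iteration**

Let $A$ be a self-adjoint operator in a real Hilbert space $H$, with $A\ge\lambda_*I$ for some $\lambda_*>0$. We write $|v|_s=\|A^{s/2}v\|$. The energy space $H_A=D(A^{1/2})$ has the norm $\|v\|_A=|v|_1$. We consider
$$
Au=f,\qquad u\in D(A^\infty):=\bigcap_j D(A^j).
$$
Let $\mathbb P_k$ be the space of real polynomials of degree at most $k$, and $\pi_k=\{P\in\mathbb P_k:P(0)=1\}$. The errors of the CGM are
$$
\varepsilon_m=\min_{P\in\pi_m}\|P(A)u\|_A . \tag{2}
$$
They decrease strictly as long as they are positive.

**Theorem 1** ([2]; [3, Theorem 5]). *If $A$ is bounded, then for $k\ge1$ and $s=\frac12,1,\frac32,\dots$*
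$$
\varepsilon_k\le\Big(\frac{s}{k+s}\Big)^{2s}\|A\|^s\,\|A^{-s}u\|_A .
$$

For unbounded $A$, Theorem 7 of [3] replaces $\|A\|$ by the norm of $A$ on a subspace of Krylov type. This norm stays bounded in $k$ if, for instance, $u$ is a finite sum of eigenvectors.

**(b) The discretized iteration**

Let $V_h\subset H_A$ be finite-dimensional subspaces, where $h\le1$ runs through positive values tending to $0$. Let $Q_h$ and $R_h$ be the orthogonal projections onto $V_h$ in $H$ and in $H_A$, respectively. Define $A_h$ on $V_h$ by $\langle A_hv,w\rangle=\langle v,w\rangle_A$. Then
$$
A_hR_hg=Q_hAg\qquad(g\in D(A)). \tag{3}
$$
The Galerkin equation $A_hu_h=Q_hf$ has the solution $u_h=R_hu$. The errors of the CGM for this equation, and the number of iterations for a tolerance $\tau$, are
$$
\varepsilon_{k,h}=\min_{P\in\pi_k}\|P(A_h)u_h\|_A,\qquad k_h(\tau)=\min\{k:\varepsilon_{k,h}\le\tau\}. \tag{4}
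$$
Both iterations use the inner product of $H$. In matrix terms, (4) is the CGM for the stiffness matrix with the mass matrix as preconditioner. The Euclidean inner product of coefficient vectors gives a different iteration, which we do not consider.

If $\varphi_j$ are orthonormal eigenvectors of $A_h$ with eigenvalues $\omega_j^2$, then
$$
\|P(A_h)u_h\|_A^2=\sum_jP(\omega_j^2)^2\,\omega_j^{-2}\langle f,\varphi_j\rangle^2 . \tag{5}
$$
We call $0<\omega_1\le\omega_2\le\dots$ the frequencies. When $\|A_h\|\asymp h^{-2}$, Theorem 1 gives $\varepsilon_{k,h}\le C(kh)^{-2s}$, which contains no information for $k=o(h^{-1})$.

**(c) Polynomial inequalities**

Let $Y\in\mathbb P_n$ and $\|Y\|_\infty=\max_{[0,b]}|Y|$. The classical inequalities of Bernstein and Markov [9, Chapter 4] give, for $z\in\mathbb C$ and $0\le\omega<b^{1/2}$,
$$
|Y(z)|\le(3+4|z|/b)^n\|Y\|_\infty, \tag{6}
$$
$$
\Big|\frac{d}{d\omega}Y(\omega^2)\Big|\le 2n(b-\omega^2)^{-1/2}\|Y\|_\infty, \tag{7}
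$$
$$
|Y(z)-Y(0)|\le\big(e^{2n^2|z|/b}-1\big)\|Y\|_\infty . \tag{8}
$$
For (8), apply $\|Y'\|_\infty\le2n^2b^{-1}\|Y\|_\infty$ repeatedly in the Taylor series.

We also use the Fejér polynomials $F_n\in\pi_n$, defined by
$$
F_n(\sin^2\vartheta)=\Big(\frac{\sin(n+1)\vartheta}{(n+1)\sin\vartheta}\Big)^2\qquad(0<\vartheta\le\pi/2).
$$
For $0<x\le1$ they satisfy
$$
0\le F_n(x)\le\min\Big\{1,\frac1{(n+1)^2x}\Big\},\qquad c\min\{1,n^2x\}\le1-F_n(x)\le2n^2x . \tag{9}
$$
The last inequality is Markov's. For the lower bound on $1-F_n$, note that $F_n\le\frac14$ when $\vartheta\ge\pi/(n+1)$. For smaller $\vartheta$, $F_n^{1/2}$ is the mean of $\cos(n-2j)\vartheta$ over $j=0,\dots,n$, and so is at most $1-cn^2\vartheta^2$.

## 3 The upper estimate in Hilbert space

In this section we assume that, for some integer $p\ge1$ and with $\Lambda=C_0h^{-2}$,
$$
\|v\|_A^2\le\Lambda\|v\|^2\quad(v\in V_h),\qquad \|g-R_hg\|_A\le C_0h^p|g|_{p+1}\quad(g\in D(A^{(p+1)/2})). \tag{10}
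$$
These are the usual inverse and approximation properties. On quasi-uniform meshes they hold for the Dirichlet Laplacian with linear elements on a convex polygon, and with tensor product elements of degree $p$ on a cube. In the latter case $D(A^{(p+1)/2})\subset H^{p+1}$ by odd reflection.

The difference between the two iterations is governed by
$$
\sigma_h(g)=Q_h(g-R_hg).
$$
We first estimate it in a discrete negative norm. The argument is known from parabolic problems [15, Chapter 5] and is included for completeness.

**Proposition 1** *If (10) holds, then*
$$
\|A_h^{-(p-1)/2}\sigma_h(g)\|\le Ch^{2p}|g|_{p+1}. \tag{11}
$$

**Proof.** Splitting $g$ spectrally at $\lambda=h^{-2}$ gives $\|g-R_hg\|_A\le Ch^s|g|_{s+1}$ for $0\le s\le p$. Put $[w]_s=|w|_{-s}+h^s\|w\|$. The identity $\langle g-R_hg,w\rangle=\langle g-R_hg,(I-R_h)A^{-1}w\rangle_A$ then yields
$$
[g-R_hg]_s\le Ch^{s+1}\|g-R_hg\|_A\qquad(0\le s\le p-1).
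$$
Hence it suffices to prove $\|A_h^{-s/2}Q_hw\|\le C[w]_s$ for $w\in H$ and $s=0,\dots,p-1$.

This is clear for $s=0$. For $s=1$ it follows from $A_h^{-1}Q_h=R_hA^{-1}$. If it holds for $s$, then
$$
\begin{aligned}
\|A_h^{-(s+2)/2}Q_hw\|&\le C[A^{-1}w]_s+C[(I-R_h)A^{-1}w]_s\\
&\le C\big(|w|_{-s-2}+h^s|w|_{-2}+h^{s+2}\|w\|\big).
\end{aligned}
$$
This is at most $C[w]_{s+2}$, because $h^s\lambda^{-1}\le\lambda^{-s/2-1}+h^{s+2}$. $\square$

**Theorem 2** *Let (10) hold, $u\in D(A^\infty)$ and $m\ge1$. Then*
$$
\varepsilon_{k,h}\le\varepsilon_m+Ch^{2p}(kh)^{-(2m+p-2)}\qquad(k\ge m). \tag{12}
$$
*Consequently, for each $\tau>\varepsilon_m$ we have $k_h(\tau)=O(h^{-\gamma_m})$.*

**Proof.** By (3), $A_hR_hg=R_hAg+\sigma_h(Ag)$. Induction gives
$$
A_h^ju_h=R_hA^ju+\sum_{i=1}^jA_h^{j-i}\sigma_h(A^iu).
$$
Let $P\in\pi_m$ attain the minimum in (2). Then $P(A_h)u_h-R_hP(A)u$ is a fixed linear combination of the vectors $A_h^r\sigma_h(A^iu)$ with $0\le r\le m-1$ and $1\le i\le m$.

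We damp these vectors by a polynomial, as is done with the discretization error in the cascadic method [6]. Fix an integer $q\ge m+p$ and put $D(\lambda)=F_n(\lambda/\Lambda)^q$, where $n=\lfloor(k-m)/q\rfloor$. Then $DP\in\pi_k$ and $n+1\ge k/(mq)$. By (9),
$$
0\le D(\lambda)\le\min\{1,\ C(kh)^{-2}\lambda^{-1}\}^q\qquad(0<\lambda\le\Lambda). \tag{13}
$$
Since $\|D(A_h)R_hP(A)u\|_A\le\varepsilon_m$ and $A_h\ge\lambda_*I$, we obtain
$$
\varepsilon_{k,h}\le\varepsilon_m+C\max_{1\le i\le m}\|D(A_h)A_h^{m-1/2}\sigma_h(A^iu)\|. \tag{14}
$$
By (11) and (13), the last norm is at most
$$
Ch^{2p}\max_{0\le\lambda\le\Lambda} D(\lambda)\lambda^{m-1+p/2}\le Ch^{2p}(kh)^{-(2m+p-2)}.
$$
This proves (12). Its last term is at most $C(kh^{\gamma_m})^{-(2m+p-2)}$, which gives the bound for $k_h(\tau)$. $\square$

Our lower estimates will use the following statement of Liouville type. It says that a polynomial of arbitrary degree which grows more slowly than $z^m$ does essentially no better than one of degree $m-1$.

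**Proposition 2** *Let (10) hold, $u\in D(A^\infty)$, $m\ge1$ and $0<\tau<\varepsilon_{m-1}$. There are $\xi,h_0,r_0>0$ with the following property. If $h\le h_0$, $r\ge r_0$, and a real polynomial $P$ satisfies*
$$
P(0)=1,\qquad\max_{|z|\le r}|P(z)|\le\xi r^m,
$$
*then $\|P(A_h)u_h\|_A>\tau$.*

**Proof.** Let $\mu$ and $\mu_h$ be the spectral measures of $u$ for $A$ and of $u_h$ for $A_h$, both in the energy inner product. By (10), $R_h\to I$ strongly in $H_A$. Hence $A_h^{-j}u_h=(R_hA^{-1})^jR_hu\to A^{-j}u$, and $\int\lambda^{-j}d\mu_h\to\int\lambda^{-j}d\mu$ for all $j\ge0$. By the Weierstrass theorem in the variable $1/\lambda$, the integrals of continuous functions with compact support converge too.

Since $\varepsilon_{m-1}>0$, the support of $\mu$ has at least $m$ points. Thus $\int Y^2d\mu$ is a positive definite form on the finite-dimensional space $\mathbb P_{m-1}$. Choose $0<a<1$ with $a\varepsilon_{m-1}>\tau$. There is then a continuous function $0\le\chi\le1$, vanishing beyond some $b>0$, such that for all small $h$
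$$
\int\chi Y^2d\mu_h\ge a^2\int Y^2d\mu\qquad(Y\in\mathbb P_{m-1}).
$$
Let $\hat P\in\pi_{m-1}$ be the Taylor polynomial of $P$ at $0$. For $r\ge2b$, Cauchy's estimates give $|P-\hat P|\le2\xi b^m$ on $[0,b]$. Therefore
$$
\|P(A_h)u_h\|_A\ge\Big(\int\chi P^2d\mu_h\Big)^{1/2}\ge a\varepsilon_{m-1}-2\xi b^m\|u\|_A .
$$
This exceeds $\tau$ if $\xi$ is small. $\square$

## 4 The lower estimate for finite elements

In this section $H=L^2(0,1)$ and $Av=-v''$ with Dirichlet conditions. Then $D(A^\infty)$ consists of the restrictions of smooth, odd, $2$-periodic functions, and we regard its elements as defined on $\mathbb R$.

Let $1/h$ be an integer. By a *mesh* we mean the uniform mesh of width $h$ with some of its elements bisected. A *junction* is a vertex between elements of different lengths. The space $V_h$ consists of the continuous piecewise polynomials of degree at most $p$ that vanish at $0$ and $1$.

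Condition (10) holds with $C_0$ depending only on $p$. We take $C_0$ so large that the inverse inequality holds on each element separately. By the min-max principle, $\omega_j\ge j\pi$.

We fix $0<\delta<\frac12$. All constants in this section, including those in $O(\cdot)$ and the thresholds for small $h$, depend only on $p$, $\delta$ and bounds for finitely many derivatives of the data.

### 4.1 The case of at most one junction

**(a) Discrete waves**

Discrete waves for elements of degree $p$ are studied in [1], and their spurious reflection at a change of mesh width in [4]. We derive the few properties that we need.

Fix $\omega\ge1$. Consider an element of length $\ell$, scale it to $[0,1]$, and put $t=\omega\ell$. A polynomial $\psi$ of degree at most $p$ is a *local solution* if there are numbers $\psi^\pm$ with
$$
\int_0^1(\psi'v'-t^2\psi v)=t\big(\psi^+v(1)-\psi^-v(0)\big)\qquad(v\in\mathbb P_p). \tag{15}
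$$
Its left and right *states* are $(\psi(0),\psi^-)$ and $(\psi(1),\psi^+)$. A function $\varphi\in V_h$ satisfies $A_h\varphi=\omega^2\varphi$ exactly when it consists of local solutions whose states agree at the interior vertices.

Let $\Pi$ be the orthogonal projection onto $\mathbb P_{p-2}$ for the weight $s(1-s)$, with $\mathbb P_{-1}=\{0\}$. Testing with those $v$ that vanish at both ends shows that $\psi$ is a local solution if and only if $\psi''=-t^2\Pi\psi$. For small $t$ the local solutions are therefore
$$
\psi=(I+t^2\mathcal I^2\Pi)^{-1}(a+bts),
$$
where $\mathcal I$ is integration from $0$ and $a,b$ are arbitrary. By the Neumann series, $\psi$ differs by $O(t^{p+1}(|a|+|b|))$ from the Taylor polynomial of degree $p$ of $a\cos ts+b\sin ts$.

Taking $v=1-s$ and $v=1$ in (15), we find for bounded $a,b$
$$
\psi(0)=a,\quad\psi^-=b+O(t),\quad\psi(1)=a+bt+O(t^2),\quad\psi^+=\psi^--at+O(t^2).
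$$
Thus the left state determines $\psi$. It is mapped to the right state by a matrix
$$
T(t)=I+t\begin{pmatrix}0&1\\-1&0\end{pmatrix}+O(t^2),
$$
which is analytic near $t=0$. The symmetry of the form in (15) gives $\det T=1$. The reflection $s\mapsto1-s$ gives $T^{-1}=\Sigma T\Sigma$ with $\Sigma=\operatorname{diag}(1,-1)$, so the diagonal entries of $T$ are equal. Hence, for $0<t\le t_0$,
$$
T=\begin{pmatrix}\cos\theta&\zeta^{-1}\sin\theta\\-\zeta\sin\theta&\cos\theta\end{pmatrix}
$$
with analytic functions $\theta=t+O(t^2)$ and $\zeta=1+O(t)$. Here $t_0\le1$ is small and depends only on $p$.

On the grid $\ell\mathbb Z$, let $\Phi$ be the function made of complex local solutions with the state $e^{ij\theta}(1,i\zeta)$ at $j\ell$. Then $\Phi(x+\ell)=e^{i\theta}\Phi(x)$ and $|\Phi|\le C$. On the first element $a=1$ and $b=i+O(t)$, so
$$
\Phi(\ell s)=Y(s)+\frac{(its)^{p-1}}{(p-1)!}+O(t^p)\qquad(0\le s\le1), \tag{16}
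$$
where $Y$ is a polynomial of degree at most $p-2$.

The function $S=\operatorname{Im}\Phi$ has the states $(\sin j\theta,\zeta\cos j\theta)$. It is odd, by reflection and uniqueness. Every solution on this grid that vanishes at $0$ is a multiple of $S$. Finally, equivalence of norms on $\mathbb P_p$ gives
$$
\int_0^{n\ell}S^2\ge c\ell\sum_{j=0}^{n-1}\sin^2j\theta\ge c\,(n\ell/2-C/\omega). \tag{17}
$$

**(b) The coordinates of the right-hand side**

On a uniform mesh the coordinates of $f$ decay rapidly in the lower part of the spectrum. One junction is enough to destroy this decay.

**Proposition 3** *Let the mesh be uniform and $f\in D(A^\infty)$. For each $r\in\mathbb N$, every normalized eigenfunction $\varphi$ with frequency $\omega\le t_0/h$ satisfies $|\langle f,\varphi\rangle|\le C_r\omega^{-r}$.*

**Proof.** We may assume that $\omega$ is large. Let $n\ell=1$. Then $n\theta\in\pi\mathbb Z$, and by (17) $\varphi$ is a bounded multiple of $S$. Since $f$ and $S$ are odd,
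$$
2\langle f,S\rangle=\operatorname{Im}\sum_{j=-n}^{n-1}\Gamma(j\ell)e^{ij\theta},\qquad\Gamma(x)=\int_0^\ell f(x+s)\Phi(s)\,ds .
$$
Both factors in the sum have period $2n$ in $j$, and $\Gamma^{(r)}=O(\ell)$. Summing by parts $r$ times bounds the sum by $C_rn\ell^{r+1}|e^{i\theta}-1|^{-r}\le C_r\omega^{-r}$. $\square$

**Proposition 4** *Let $f,g\in D(A^\infty)$, and let the mesh have exactly one junction $y$, with $\delta\le y\le1-\delta$.*

(i) *Every normalized eigenfunction $\varphi$ with frequency $\omega\le t_0/h$ satisfies $|\langle\sigma_h(g),\varphi\rangle|\le Ch^{2p}\omega^{p-2}$.*

(ii) *Let $|f^{(p+1)}(y)|\ge\delta$. There is $0<c_1\le t_0$ such that, for small $h$, every subinterval of length $8$ of $[h^{-\delta/2},c_1/h]$ contains a frequency $\omega$ whose normalized eigenfunction satisfies*
$$
|\langle f,\varphi\rangle|\ge ch^{2p}\omega^{p-2}.
$$

**Proof.** Let there be $n_1$ elements of length $\ell_1$ to the left of $y$, and $n_2$ elements of length $\ell_2$ to the right. We use the same indices for $\theta,\zeta,\Phi,S$, and put $\Theta_1=n_1\theta_1$, $\Theta_2=n_2\theta_2$.

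Up to a factor, an eigenfunction $\varphi$ equals $S_1(x)$ on $[0,y]$ and $aS_2(1-x)$ on $[y,1]$, where
$$
(\sin\Theta_1,\ \zeta_1\cos\Theta_1)=a\,(\sin\Theta_2,\ -\zeta_2\cos\Theta_2). \tag{18}
$$
Conversely, every solution of (18) gives an eigenfunction. We use this scaling of $\varphi$ in the calculation. It follows from (18) that $|a|\le C$, so $\|\varphi\|\le C$, and that
$$
ae^{i\Theta_2}=-e^{-i\Theta_1}+O(\omega h). \tag{19}
$$

In one dimension $R_hg$ interpolates $g$ at the vertices, and $(R_hg)'$ is the elementwise $L^2$ projection of $g'$ onto $\mathbb P_{p-1}$. Let $\mathcal E$ be the corresponding error operator on $[0,1]$. It annihilates $\mathbb P_p$, and integration by parts shows that its range is orthogonal to $\mathbb P_{p-2}$. For $e=\mathcal E[s^{p+1}/(p+1)!]$ we have
$$
\int_0^1e\,\frac{s^{p-1}}{(p-1)!}=-\int_0^1e'\,\frac{s^p}{p!}=-\int_0^1(e')^2=:-\alpha_p<0 .
$$

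Put
$$
\Gamma(x)=\ell_1\int_0^1\mathcal E[g(x+\ell_1\,\cdot)](s)\,\Phi_1(\ell_1s)\,ds .
$$
Taylor's formula for $g$ and (16) give
$$
\Gamma(x)=-\alpha_p\ell_1^{2p+1}(i\omega)^{p-1}\big(g^{(p+1)}(x)+O(\omega h)\big).
$$
Replacing $g$ by $g'$ and $g''$ shows that $\Gamma'$ and $\Gamma''$ are $O(h^{2p+1}\omega^{p-1})$. Two summations by parts yield
$$
\int_0^y(g-R_hg)\Phi_1=\sum_{j=0}^{n_1-1}\Gamma(j\ell_1)e^{ij\theta_1}=\frac{\Gamma(y)e^{i\Theta_1}-\Gamma(0)}{e^{i\theta_1}-1}+O(h^{2p}\omega^{p-3}).
$$
Since $e^{i\theta_1}-1=i\omega\ell_1(1+O(\omega h))$, this equals
$$
\alpha_p\ell_1^{2p}\omega^{p-2}\Big(i^pg^{(p+1)}(y)e^{i\Theta_1}-i^pg^{(p+1)}(0)+O(\omega h+\omega^{-1})\Big).
$$
Take imaginary parts. The term at $0$ disappears, because $i^p$ is real for even $p$, and $g^{(p+1)}(0)=0$ for odd $p$.

The same calculation for $g(1-x)$ treats $[y,1]$, with a factor $(-1)^{p+1}$ from the derivative. By (19),
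$$
a\sin(\Theta_2+p\pi/2)=(-1)^p\sin(\Theta_1+p\pi/2)+O(\omega h).
$$
Adding the two parts, and using $|\ell_1^{2p}-\ell_2^{2p}|=(1-4^{-p})h^{2p}$, we obtain
$$
\langle\sigma_h(g),\varphi\rangle=\alpha_p(\ell_1^{2p}-\ell_2^{2p})\,\omega^{p-2}\Big(g^{(p+1)}(y)\sin\big(\Theta_1+\tfrac{p\pi}2\big)+O(\omega h+\omega^{-1})\Big). \tag{20}
$$

(i) For large $\omega$, (17) gives $\|\varphi\|\ge c$, and the claim follows from (20). For bounded $\omega$ it follows from (11).

(ii) By (3), $\langle g,\varphi\rangle=\langle\sigma_h(g),\varphi\rangle+\omega^{-2}\langle Ag,\varphi\rangle$. Hence
$$
\langle f,\varphi\rangle=\sum_{j=0}^{r-1}\omega^{-2j}\langle\sigma_h(A^jf),\varphi\rangle+O(\omega^{-2r}).
$$
Fix $r\ge1+2p/\delta$. For $\omega\ge h^{-\delta/2}$ the remainder is $O(h^{2p}\omega^{p-3})$. So are the terms with $j\ge1$, by (20). Thus $\langle f,\varphi\rangle$ is itself given by the right-hand side of (20) with $g=f$.

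It remains to keep the sine away from zero. With $\Theta=\Theta_1+\Theta_2$, the frequencies are the zeros of the continuous function
$$
\zeta_2\sin\Theta_1\cos\Theta_2+\zeta_1\cos\Theta_1\sin\Theta_2=\sin\Theta+O(\omega h).
$$
For $\omega\le c_1/h$ we have $d\Theta/d\omega=1+O(c_1)$ and $d\Theta_1/d\omega=y+O(c_1)$. If $c_1$ is small, an interval of length $8$ therefore contains two frequencies at which $\Theta$ is within $O(c_1)$ of two consecutive multiples of $\pi$. The corresponding values of $\Theta_1$ differ by $\pi y+O(c_1)$.

Since $|\sin(x-x')|\le|\sin x|+|\sin x'|$, at one of these frequencies
$$
|\sin(\Theta_1+p\pi/2)|\ge\tfrac13\sin\pi\delta .
$$
The error in the bracket of (20) is $O(c_1+h^{\delta/2})$. For small $c_1$ and $h$ it is less than half the main term. As $\|\varphi\|\le C$, the claim follows. $\square$

### 4.2 The case of several junctions

We reduce this case to the previous one by locality. Because of the mass matrix, a polynomial in $A_h$ is not exactly local. It is local up to an exponentially small error, as for inverses of band matrices [8]. From now on $\|\cdot\|_\infty$ is the maximum norm on $[0,\Lambda]$.

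**Proposition 5** *Let $K$ be a common element of two meshes with the same $h$. Suppose that all elements at distance less than $d$ from $K$ are also common. If $G\in\mathbb P_n$ and $G(0)=0$, then*
$$
\big\|\big(G(A_h)u_h-G(\tilde A_h)\tilde u_h\big)'\big\|_{L^2(K)}\le C\,11^ne^{-cd/h}\|G\|_\infty ,
$$
*where the tilde refers to the second mesh.*

**Proof.** For $|z|=2\Lambda$ put $w=(z-A_h)^{-1}Q_hf-(z-\tilde A_h)^{-1}\tilde Q_hf$. Then $\|w\|\le2\|f\|/\Lambda$, and $\int(w'v'-zwv)=0$ for every $v$ in both complexified finite element spaces.

Let $K_j$ consist of $K$ and its $j$ neighbours on each side, as far as they exist. For $j+1\le d/h$, take $v=\bar w$ on $K_j$ and continue it linearly to zero over the adjacent elements. The elementwise inverse inequality gives
$$
\Lambda\int_{K_j}|w|^2\le\Big|\int_{K_j}\big(|w'|^2-z|w|^2\big)\Big|\le C\Lambda\int_{K_{j+1}\setminus K_j}|w|^2 .
$$
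Thus $\int_{K_j}|w|^2\le\frac C{1+C}\int_{K_{j+1}}|w|^2$. Iterating, and using the inverse inequality once more, we obtain $\|w'\|_{L^2(K)}\le Ce^{-cd/h}$.

Finally,
$$
G(A_h)u_h-G(\tilde A_h)\tilde u_h=\frac1{2\pi i}\oint_{|z|=2\Lambda}G(z)\,w\,\frac{dz}z ,
$$
and $|G(z)|\le11^n\|G\|_\infty$ on this circle by (6). $\square$

The next theorem is the central estimate. It bounds a polynomial on a large complex disc by the error that it produces.

**Theorem 3** *Let $f\in D(A^\infty)$. There is a constant $L$ such that the following holds for small $h$ and integers $k$ with $h^{-\delta}\le k\le h^{\delta-1}$. Suppose that the mesh has at least $J\ge1$ junctions $y$ such that*
$$
\delta\le y\le1-\delta,\qquad|f^{(p+1)}(y)|\ge\delta,\qquad\text{no other junction is closer to }y\text{ than }Lkh. \tag{21}
$$
*Then every $P\in\mathbb P_k$ satisfies*
$$
\max_{|z|\le c(kh)^{-2}}|P(z)|\le CJ^{-1/2}h^{-2p}(kh)^{p-5/2}\,\|P(A_h)u_h\|_A . \tag{22}
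$$

**Proof.** Let $P\ne0$. Put $\omega_-=(kh)^{-1}$ and $\omega_+=c_1/h$. Here $c_1$ is taken from Proposition 4 and decreased so that $\omega_+^2\le\Lambda/4$. We have $\omega_-\ge h^{-\delta}$ and $\omega_-/\omega_+\le Ch^\delta$.

(1) *Removing the two ends of the spectrum.* The number $\varrho=\omega_+^2/(2\Lambda)$ does not depend on $h$. Choose a positive integer $\nu$ with
$$
\Big(\frac{1-2\varrho}{1-\varrho}\Big)^\nu(3+4/\varrho)^2\le e^{-1},
$$
and put $W(\lambda)=(1-\lambda/\Lambda)^{\nu k}$. If $Y\in\mathbb P_{2k}$, then $|Y|\le(1-\varrho)^{-\nu k}\|YW\|_\infty$ on $[0,\varrho\Lambda]$. Applying (6) to this interval gives
$$
|YW|\le e^{-k}\|YW\|_\infty\quad\text{on }[\omega_+^2,\Lambda]. \tag{23}
$$
Let $F(\lambda)=F_k(\lambda/\Lambda)$ and $M=\lceil(p+2)/\delta\rceil$. Define
$$
G=PW(1-F)^M,\qquad X_0=\|PW\|_\infty,\qquad X_1=\|PWF\|_\infty .
$$
Then $G(0)=0$ and $\deg G\le(1+\nu+M)k$. On $[0,\Lambda]$ we have $|G|\le|PW|\le|P|$.

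(2) *Uniform meshes.* By (9), $|G(\omega^2)|\le CX_0(\omega/\omega_-)^{2M}$. We insert this in (5), using Proposition 3 with $r=2M$ for $\omega_j\le\omega_+$, and (23) for the other frequencies. Since $\sum\omega_j^{-2}\le C$, on both uniform meshes, of widths $h$ and $h/2$,
$$
\|G(A_h)u_h\|_A\le C(\omega_-^{-2M}+e^{-k})X_0\le Ch^{2p+4}X_0 . \tag{24}
$$

(3) *Selecting one junction.* Put $d=Lkh/3$. We choose $L$ to be a multiple of $3$ so large that the factor $11^{\deg G}e^{-cd/h}$ in Proposition 5 is at most $e^{-k}$. For the junctions in (21), the intervals $I_y=[y-d,y+d]$ are disjoint, and they lie in $(0,1)$ for small $h$. Hence, on the given mesh, one of them satisfies
$$
\|(G(A_h)u_h)'\|_{L^2(I_y)}\le J^{-1/2}\|P(A_h)u_h\|_A .
$$
Consider the auxiliary mesh that has this $y$ as its only junction and agrees with the given mesh near $y$. Let $Z$ be the value of $\|G(A_h)u_h\|_A$ on the auxiliary mesh.

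We apply Proposition 5 to each of its elements. Inside $I_y$ we compare with the given mesh. On either side of $I_y$ we compare with the corresponding uniform mesh and use (24). There are at most $2/h$ elements, so the comparison errors total at most $Ch^{-1/2}e^{-k}X_0$. Since $k\ge h^{-\delta}$, we obtain
$$
Z\le J^{-1/2}\|P(A_h)u_h\|_A+Ch^{2p+4}X_0 . \tag{25}
$$

(4) *Estimating $Z$ from below.* Let $j\in\{0,1\}$ and $U=PWF^j$. By (23), $|U(\omega^2)|$ attains the value $X_j$ in $[0,\omega_+]$. By (7), the derivative of $U(\omega^2)$ is bounded there by $CX_j/\omega_-$. Hence $|U(\omega^2)|\ge X_j/2$ on a subinterval of length $2c_2\omega_-$, for some constant $c_2>0$.

The right half of this subinterval lies in $[c_2\omega_-,\omega_+]$. There $1-F(\omega^2)\ge c$ by (9). By Proposition 4 (ii), for small $h$ it contains at least $c\omega_-$ frequencies of the auxiliary mesh, each contributing at least
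$$
c\,|(PW)(\omega^2)|^2\,h^{4p}\omega^{2p-6}
$$
to $Z^2$ in (5).

For $j=0$ we use one of these frequencies and $\omega^{2p-6}\ge\omega^{-4}\ge h^4$. This gives
$$
Z\ge ch^{2p+2}X_0 . \tag{26}
$$
For $j=1$, (9) gives $|(PW)(\omega^2)|\ge cX_1\omega^2/\omega_-^2$ at these frequencies. Each contribution is therefore at least $cX_1^2h^{4p}\omega^{2p-2}\omega_-^{-4}\ge cX_1^2h^{4p}\omega_-^{2p-6}$. Summing them gives
$$
Z\ge ch^{2p}\omega_-^{p-5/2}X_1 . \tag{27}
$$

(5) *Passing to the disc.* By (26), the last term in (25) is at most $Z/2$ for small $h$. Together with (27), this bounds $X_1$ by the right-hand side of (22).

The polynomials $WF$ and $PWF$ have degree at most $(\nu+2)k$, and $(WF)(0)=\|WF\|_\infty=1$. By (8), if $c$ is small and $|z|\le c\omega_-^2$, then $|(WF)(z)|\ge\frac12$ and $|(PWF)(z)|\le\frac32X_1$. Thus $|P(z)|\le3X_1$. $\square$

## 5 The exact order of the number of iterations

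### 5.1 The worst case

We construct one family of meshes that works for all $m$. Let $1/h\ge2$ be an integer, and put $q=\lceil\ln(1/h)\rceil$ and $n_m=\lceil h^{-\gamma_m}\rceil$. The sets
$$
E_m=\bigcup_{i=0}^{q-1}\Big(\frac{i+2^{-m}}q,\ \frac{i+2^{1-m}}q\Big)\qquad(m>p/2+1)
$$
are pairwise disjoint. We bisect the element $[jh,(j+1)h]$ exactly when it lies in some $E_m$ and $\lfloor j/n_m\rfloor$ is odd.

On the cube $(0,1)^N$ we use this mesh in the first variable and the uniform mesh of width $h$ in the others. Let $V_h$ be the tensor product of the corresponding spaces of degree $p$. All edges have length $h$ or $h/2$, and (10) holds.

**Theorem 4** *Let $p,N\ge1$, let $A$ be the Dirichlet Laplacian in $L^2((0,1)^N)$, and let $V_h$ be as above. For every $u\in D(A^\infty)$, every $m\ge1$ and every $\tau$ with $\varepsilon_m<\tau<\varepsilon_{m-1}$,*
$$
k_h(\tau)\asymp h^{-\gamma_m}\qquad(h\to0).
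$$

**Proof.** The upper bound is Theorem 2. If $\gamma_m=0$, the lower bound follows from $\|u_h\|_A\to\varepsilon_0>\tau$. Let $\gamma=\gamma_m>0$.

(1) Let $N=1$. Since $f$ is odd, periodic and nonzero, $f^{(p+1)}\not\equiv0$. Choose $0<\delta<\min\{\gamma,1-\gamma\}$ and an interval $I\subset[\delta,1-\delta]$ on which $|f^{(p+1)}|\ge2\delta$.

Consider the multiples of $n_mh$ that lie in $E_m$ at distance more than $2n_mh$ from its boundary. Each is a junction, and no other junction is closer to it than $n_mh$. Since $q\to\infty$ and $qn_mh\to0$, the number $J$ of these points in $I$ satisfies $J\ge ch^{\gamma-1}$.

Let $k=\lfloor\eta h^{-\gamma}\rfloor$ with a fixed $0<\eta<1/L$. Theorem 3 applies for small $h$. Suppose that $\varepsilon_{k,h}\le\tau$, and let $P\in\pi_k$ be a minimizer in (4). With the radius $r=c(kh)^{-2}$ of (22), which tends to infinity,
$$
r^{-m}\max_{|z|\le r}|P(z)|\le CJ^{-1/2}h^{-2p}(kh)^{2m+p-5/2}\le C\eta^{2m+p-5/2}. \tag{28}
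$$
The powers of $h$ cancel because $(1-\gamma)(2m+p-2)=2p$. The constant $C$ is independent of $\eta$. For small $\eta$, and then small $h$, this contradicts Proposition 2. Hence $k_h(\tau)>k$.

(2) Let $N>1$ and write $x=(x_1,x')$. Choose a normalized product of sines $\psi(x')$ such that
$$
g(x_1)=\int f(x_1,x')\psi(x')\,dx'\not\equiv0 .
$$
The one-dimensional eigenvalues are simple, so the Galerkin eigenpairs converge [14, Chapter 6]. Taking products gives normalized discrete eigenfunctions $\psi_h(x')$ with bounded eigenvalues $\lambda_h$, such that $\psi_h\to\psi$ in $L^2$. The functions $g_h=\int f\psi_h\,dx'$ are smooth, odd and $2$-periodic, and converge to $g$ with all derivatives.

Let $\varphi_j,\omega_j$ refer to the mesh in the first variable. Keeping only the eigenfunctions $\varphi_j\otimes\psi_h$ in (5), we obtain
$$
\|P(A_h)u_h\|_A^2\ge c\sum_jP(\omega_j^2+\lambda_h)^2\,\omega_j^{-2}\langle g_h,\varphi_j\rangle^2 .
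$$
Choose $\delta$ and $I$ as in part (1), with $g$ in place of $f$. Theorem 3 applies to the data $g_h$ and the polynomial $P(\cdot+\lambda_h)$, with constants independent of $h$. The shift $\lambda_h$ is bounded and the radius tends to infinity, so (22) holds on the cube with different constants. The argument of part (1) now applies unchanged. $\square$

**Remark 1** (The shape of the convergence curve). On these meshes, Theorems 2 and 4 give
$$
\lim_{h\to0}\varepsilon_{\lceil h^{-\gamma}\rceil,h}=\varepsilon_m\qquad(\gamma_m<\gamma<\gamma_{m+1}).
$$
Plotted against $\ln k/\ln(1/h)\in(0,1)$, the discrete error therefore tends to a step function away from the points $\gamma_m$. Its values are errors of the operator iteration, while the points $\gamma_m$ depend only on $p$.

### 5.2 The case of one junction

Mesh independence is lost at the same step on a much simpler mesh, with smaller exponents.

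**Theorem 5** *Let $N=1$, let $1/h$ be even, and bisect exactly the elements in $[\frac12,1]$. Let $u\in D(A^\infty)$ and $f^{(p+1)}(\frac12)\ne0$. If $m>p/2+1$ and $\varepsilon_m<\tau<\varepsilon_{m-1}$, then*
$$
k_h(\tau)\asymp h^{-\beta_m}\quad(h\to0),\qquad\text{where}\quad\beta_m=\frac{4m-2p-5}{4m+2p-5}.
$$

**Proof.** Put $s=2m+p-\frac52$. Then $0<\beta_m<1$ and $(1-\beta_m)s=2p$. Apply Theorem 3 with a small $\delta$, $J=1$ and $k=\lfloor\eta h^{-\beta_m}\rfloor$. This again gives (28), and Proposition 2 yields the lower bound.

For the upper bound, let $h^{-\beta_m}\le k\le h^{-1}$. We use (14), taking the integer $q\ge m+p$ in (13) so large that $2q\beta_m\ge2m+p$. By (11) and (13), the frequencies above $t_0/h$ contribute at most
$$
Ch^{2p}k^{-2q}h^{-(2m+p-2)}\le Ch
$$
to the norm in (14). By Proposition 4 (i), the other frequencies contribute to its square at most
$$
Ch^{4p}\sum_j\omega_j^{2s-1}\min\Big\{1,\frac C{kh\omega_j}\Big\}^{4q}\le Ch^{4p}(kh)^{-2s}.
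$$
Here we summed over dyadic ranges, using that at most $x/\pi$ frequencies lie below $x$. Thus
$$
\varepsilon_{k,h}\le\varepsilon_m+C(kh^{\beta_m})^{-s}+Ch .
$$
This is less than $\tau$ if $kh^{\beta_m}$ is large enough and $h$ is small. $\square$

**Example.** Let $N=p=1$ and $u(x)=\sin\pi x+\sin2\pi x$. The generalized condition numbers of [3, Theorem 7] are bounded in $k$ for this solution, and $\varepsilon_2=0<\varepsilon_1$. Moreover, $f''(\frac12)=-\pi^4\ne0$. For any fixed $0<\tau<\varepsilon_1$ the numbers of iterations are as follows.

| Problem | Number of iterations |
|---|---|
| operator equation | $2$ |
| uniform mesh | at most $2$ |
| right half bisected | $\asymp h^{-1/5}$ |
| meshes of Section 5.1 | $\asymp h^{-1/3}$ |
| any quasi-uniform family | $O(h^{-1/3})$ |

The second line holds because $u_h$ is the interpolant of $u$, which on a uniform mesh is a sum of two eigenfunctions of $A_h$. The last three lines are Theorems 5, 4 and 2. In particular, no estimate $\varepsilon_{k,h}\le b_k$ with a sequence $b_k\to0$ independent of $h$ holds on the meshes of the third or fourth line.

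## 6 Conclusions

For solutions in $D(A^\infty)$ and subspaces satisfying (10), the discretized CGM reaches any tolerance above the $m$th error of the operator iteration in $O(h^{-\gamma_m})$ steps. Since $\gamma_m<1$, this improves on the order $h^{-1}$ given by the matrix estimates. None of these exponents can be lowered, even for the Laplacian on a cube and meshes with only two edge lengths.

This does not contradict the theorems of [3], whose worked elliptic examples lead to bounded operators. It marks the limit of the passage from operator estimates to mesh independent ones: in the unbounded case, with elements of degree $p$, that passage is valid in general for exactly $\lfloor p/2\rfloor+1$ steps.
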